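# Merging of Nonlinear Node Embeddings in Nearly Balanced Block Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimal DeepWalk embeddings in the unit ball are known to separate two well-separated communities of equal size. We determine how much size imbalance such a guarantee can tolerate when there are many communities. Consider the block co-occurrence matrix of $K$ communities with equal internal edge probability and no cross edges, with $K$ large and embedding dimension at least $K$. If the sizes agree within a factor $1+\epsilon$, for small $\epsilon$, then each community has only $O(K\epsilon^{12})$ others within distance one. This is tight: for suitable sizes, every optimal solution sends $\Omega(K\epsilon^{12})$ communities to exactly the same vector. Merging therefore first becomes possible at imbalance $\Theta(K^{-1/12})$. The merged communities in our example are neither the smallest nor the largest. The example holds exactly on certain connected graphs. It holds up to vanishing error on stochastic block models with superlogarithmic degree and sufficiently rare cross edges.

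## 1 INTRODUCTION

DeepWalk (Perozzi et al., 2014) represents the nodes of a graph by vectors, chosen so that a softmax of their inner products predicts which nodes occur together on short random walks. Communities are then found by clustering these vectors. This can only work if the optimizer keeps different communities apart.

Several guarantees of this kind are known for stochastic block models (SBMs). Zhang & Tang (2021) and Barot et al. (2021) study matrix factorizations associated with the algorithm. Davison et al. (2024) prove consistency for minimizers of the negative sampling loss. They allow unequal communities, with a norm bound chosen according to the model. Harker & Bhaskara (2024) analyze gradient descent from a small initialization for equal communities.

Our starting point is Harker & Bhaskara (2023), who study global maximizers of the softmax objective over vectors in the unit ball. For two equal and sufficiently separated communities, they show that the embedding concentrates at two antipodal points. They leave open the extension to more communities and to unequal sizes, and their experiments show the angles between three communities changing with the sizes. One might expect a small imbalance to change every angle only slightly. This suggests the following question:

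> How nearly equal must the community sizes be for the optimal DeepWalk embedding to keep all communities apart?

The closest negative results concern *minority collapse* in classification, discovered by Fang et al. (2021) under average norm constraints and large imbalance. Hong & Ling (2024) find its exact threshold for cross-entropy with weight decay and two class sizes: the smaller classes collapse once the penalty exceeds a level set by their size. Nguyen et al. (2026) prove collapse for contrastive losses with one dominant class. For the InfoNCE loss, their sufficient condition is that this class holds about 93% of the data.

These results concern other objectives, and in each of them it is the small classes that collapse. In our example every vector has length one, all sizes are almost equal, and the merged communities have intermediate size.

**Results.** All results concern the softmax objective, vectors in the unit ball, and dimension $d\ge K$. The first two concern the block co-occurrence matrix without cross edges, with $K$ large and sizes within a factor $1+\epsilon$ for small $\epsilon$.

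1. Each community has at most $CK\epsilon^{12}$ others within distance one. In particular, all communities are separated when $\epsilon$ is below a constant times $K^{-1/12}$. [Theorem 4.]

2. Our main result is a matching example. For any $2\le r\le cK\epsilon^{12}$, there are sizes for which every optimal solution gives $r$ communities the same vector. Thus no fixed tolerance for imbalance works for all $K$. [Theorem 7.]

3. Both conclusions transfer, up to a small error, to near-optimal solutions on sampled SBMs with superlogarithmic degree and sufficiently rare cross edges. Exact merging occurs on connected graphs made of sparsely joined cliques. [Theorems 8 and 9.]

Section 2 fixes the model, and Section 3 gives an optimality certificate. Sections 4 and 5 prove the two bounds, and Section 6 transfers them to graphs.

## 2 BACKGROUND AND PROBLEM SETUP

**Common Notation.** We write $f\lesssim g$ for $f=O(g)$, and $f\asymp g$ if also $g\lesssim f$. Outside Section 6, implicit constants are absolute, and $o(1)$ tends to zero as $K\to\infty$ and $\epsilon\to0$, uniformly in all other parameters and indices.

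### 2.1 Stochastic Block Model

The $n$ nodes are partitioned into blocks $V_1,\dots,V_K$, with proportions $\pi_k=|V_k|/n$. Edges appear independently, with probability $p$ inside blocks and $q$ between blocks. The *imbalance* is $\max_{k,l}\pi_k/\pi_l-1$.

### 2.2 DeepWalk

Let $A$ be the adjacency matrix and $D$ the degree matrix. For window size $T$ and walk length $L>T$, the limiting co-occurrence matrix is

$$M\propto\sum_{t=1}^T(L-t)\,D(D^{-1}A)^t$$

(Harker & Bhaskara, 2023, Lemma 1). We scale its entries to sum to one. DeepWalk chooses node vectors $x_i$ and context vectors $y_i$ in $\mathbb R^d$ to maximize

$$\mathcal L(M;X,Y)=\sum_{i,j}M_{ij}\log\frac{e^{x_i\cdot y_j}}{\sum_{j'}e^{x_i\cdot y_{j'}}},\qquad \|x_i\|,\|y_i\|\le1 .$$

We assume $d\ge K$ throughout.

The *block co-occurrence matrix* $\overline M$ is obtained by replacing $A$ with the block matrix having entries $p$ and $q$. Let $B_{kl}$ be its total mass on $V_k\times V_l$. The matrix $B$ depends continuously on $\pi$ and $q/p$. For $q=0$ it is proportional to $\operatorname{diag}(\pi_k^2)$, whatever $T$ and $L$ are.

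## 3 BLOCK STRUCTURED CO-OCCURRENCES

For solutions that are constant on blocks, we index the vectors by blocks. Put $z_{kl}=x_k\cdot y_l$ and $m_k=\sum_lB_{kl}$. Up to an additive constant, the objective becomes

$$\mathcal F=\sum_{k,l}B_{kl}z_{kl}-\sum_km_k\log\sum_l\pi_le^{z_{kl}}. \tag{1}$$

This makes sense for any positive probability vector $\pi$. Its gradient in $z$ is

$$G=B-\operatorname{diag}(m)P,\qquad P_{kl}=\frac{\pi_le^{z_{kl}}}{\sum_j\pi_je^{z_{kj}}}.$$

We consider only pairs $(B,\pi)$ for which every $G_{kk}$ is positive at every feasible point. This is an open condition, and it holds when $q=0$.

The next lemma uses a standard convex formulation in terms of Gram matrices. Fang et al. (2021) and Behnia & Thrampoulidis (2024) use this approach for related losses.

**Lemma 1.** *At a maximizer of (1), all vectors have length one. There are $\nu_k,\mu_k>0$ such that*

$$\nu_kx_k=\sum_lG_{kl}y_l,\qquad \mu_ly_l=\sum_kG_{kl}x_k,\qquad \sum_l\mu_ly_l=0, \tag{2}$$

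$$\Lambda:=\begin{pmatrix}\operatorname{diag}(\nu)&-G\\-G^\top&\operatorname{diag}(\mu)\end{pmatrix}\succeq0.$$

*The optimal Gram matrix and $\Lambda$ are unique, independent of $d$, and continuous in $(B,\pi)$.*

Suppose $(B,\pi)$ is invariant under permutations of a set $I$ of blocks. By uniqueness, so are the Gram matrix and $\Lambda$. Let $\mathcal W_I\subset\mathbb R^K\times\mathbb R^K$ consist of pairs of vectors that are supported on $I$ and each sum to zero. This is an invariant subspace of $\Lambda$.

**Definition 2 (Locked Blocks).** *Such a set $I$, with $|I|\ge2$, is locked if $\Lambda$ is positive definite on $\mathcal W_I$.*

A locked set stays locked under small changes of $(B,\pi)$ that preserve the symmetry.

For an arbitrary solution $(X,Y)$, let $\hat x_k,\hat y_k$ be its block means. Let $\operatorname{Var}_kX$ and $\operatorname{Var}_kY$ be the mean squared distances from these means within $V_k$.

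**Lemma 3.** *Let $\mathrm{OPT}$ be the value of $\mathcal L(\overline M;\cdot)$ at a maximizer of (1). Every feasible $(X,Y)$ satisfies*

$$2\big(\mathrm{OPT}-\mathcal L(\overline M;X,Y)\big)\ge\sum_k\big(\nu_k\operatorname{Var}_kX+\mu_k\operatorname{Var}_kY\big)+\Lambda[\hat x,\hat y], \tag{3}$$

*where the last term is the quadratic form of $\Lambda$, summed over the $d$ coordinates. If $I$ is locked, this term is at least a positive multiple of $\sum_{k,l\in I}(\|\hat x_k-\hat x_l\|^2+\|\hat y_k-\hat y_l\|^2)$.*

Both proofs are in Appendix A. It follows that every optimal solution is constant on blocks, and that locked blocks share their node and context vectors.

## 4 NEARLY BALANCED BLOCKS

In this section and the next, $q=0$.

**Theorem 4.** *There are absolute constants $C,K_0,\epsilon_0>0$ with the following property. Suppose $q=0$, $d\ge K\ge K_0$, and the imbalance is at most $\epsilon\le\epsilon_0$. Then every maximizer of $\mathcal L(\overline M;\cdot)$ satisfies, for every block $k$,*

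$$\#\{l\ne k:\|x_k-x_l\|\le1\}\le CK\epsilon^{12}.$$

### 4.1 An Expansion of the Optimal Solution

Rescale $B$ so that $\sum_k\mu_k=1$, and write $\mathbb E$ for averaging block indices with respect to $\mu$. Functions on $[K]$ carry the $L^2(\mu)$ norm. Matrices act as kernels, so $(Ff)_k=\mathbb E_lF_{kl}f_l$. We write $F_k$ for row $k$ and put $\|F\|_*=\max_k\|F_k\|$.

Define $\Gamma_{kl}=y_k\cdot y_l$ and

$$S_{kl}=\frac{\big(\operatorname{diag}(\mu)-G^\top\operatorname{diag}(\nu)^{-1}G-\mu\mu^\top\big)_{kl}}{\mu_k\mu_l}, \tag{4}$$

with ordinary matrix products in the numerator. The first two terms of the numerator form a Schur complement of $\Lambda$. It is positive semidefinite and maps $\mathbf 1$ to $\mu$, so it dominates $\mu\mu^\top$ by Cauchy–Schwarz. Together with (2), this gives

$$S\succeq0,\qquad S\mathbf 1=\Gamma\mathbf 1=0,\qquad S\Gamma=0. \tag{5}$$

The matrix $S$ also detects locking. For distinct $k,l\in I$, put $\gamma=G_{kk}-G_{kl}$. On $\mathcal W_I$, the matrix $\Lambda$ acts as $\left(\begin{smallmatrix}\nu_k&-\gamma\\-\gamma&\mu_k\end{smallmatrix}\right)$, and $\mu_k-\gamma^2/\nu_k=\mu_k^2(S_{kk}-S_{kl})$. Hence

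$$I\text{ is not locked}\quad\Longrightarrow\quad S_{kk}=S_{kl}. \tag{6}$$

We describe the size differences through

$$s_k=\frac{\pi_k}{\mu_k},\qquad \tau_k=\frac{s_k-1}{s_k+1},\qquad \sigma=\|s-1\|,\qquad \alpha=\max_k|\tau_k|.$$

Note that $\mathbb Es=1$. The main technical lemma is the following.

**Lemma 5.** *Suppose $q=0$ and the imbalance is at most $\epsilon$.*

*(a) We have $K\mu_k=1+o(1)$, $\|x_k-y_k\|=o(1)$, $\|\Gamma\|_*=o(1)$ and $\sigma\lesssim\alpha=o(1)$.*

*(b) There is a symmetric matrix $\Gamma^*_{kl}=u_k+u_l+\phi_k\phi_l+\Delta_{kl}$, whose terms depend on the indices only through $\tau_k$ and $\tau_l$, such that $u_k=O(\sigma^2)$, $\phi_k=\sqrt2\,\tau_k(1+O(\sigma^2))$,*

$$\Delta_{kl}=\tau_k^2\tau_l^2\Big(\tfrac23\tau_k\tau_l-\sigma^2+O(\alpha^3)\Big), \tag{7}$$

*and (c) and (d) hold with $E=\Gamma-\Gamma^*$, $\zeta=\|E\|_*$ and $\eta=\zeta(\sigma+\zeta)$.*

*(c) We have $\mu_kS_{kk}=O(\eta)$ and, for $k\ne l$,*

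$$S_{kl}=(2+o(1))\big(e^{\Gamma_{kl}}-e^{\Gamma^*_{kl}}\big)+O(\eta).$$

*(d) The product $s_k\pi_k$ is independent of $k$, up to a factor $1+O(\sigma^2+\zeta^2)$.*

The proof is in Appendix B. Since $E_{kk}=1-o(1)$, the lemma implies

$$K^{-1/2}\lesssim\zeta=o(1),\qquad \|\Gamma^*\|_*\lesssim\alpha\sigma,\qquad \alpha\lesssim\epsilon+\zeta^2. \tag{8}$$

For the last bound, (d) and $\mathbb Es=1$ give $\alpha\lesssim\epsilon+\sigma^2+\zeta^2$, and $\sigma^2=o(\alpha)$.

### 4.2 Proof of Theorem 4

Let $E^\circ$ be $E$ with its diagonal set to zero.

**Lemma 6.** *We have $\|E^\circ\|_*\lesssim\epsilon^6+o(K^{-1/2})$ and $\zeta\lesssim\epsilon^6+K^{-1/2}$.*

*Proof.* By Lemma 5(c), for $k\ne l$ we have $S_{kl}=c_{kl}E_{kl}+O(\eta)$ with $c_{kl}\asymp1$. Fix $k$, and take any $f\in\ker S$ with $f_k\le1$. By (5), $\mathbb E_lS_{kl}(\Gamma_{kl}-f_l)=0$. The term $l=k$ is nonnegative, so

$$\mathbb E_l\,\mathbb 1_{l\ne k}\big(c_{kl}E_{kl}+O(\eta)\big)\big(E_{kl}+\Gamma^*_{kl}-f_l\big)\le0.$$

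Cauchy–Schwarz now gives

$$\|E^\circ_k\|\lesssim\|\Gamma^*_k-f\|+\eta. \tag{9}$$

*Case 1: $\sigma\le\zeta$.* Take $f=0$. Then $\|\Gamma_k^*-f\|\lesssim\alpha\zeta$ by (8).

*Case 2: $\sigma>\zeta$.* Subtract the mean from $\phi$ and adjust $u$ so that $\Gamma^*$ is unchanged. Since $\tau=\frac12(s-1)(1+O(\alpha))$, we now have

$$\mathbb E\phi=0,\qquad \|\phi\|\asymp\sigma,\qquad |\phi_k|\lesssim\alpha,\qquad |u_k|\lesssim\alpha^2.$$

Put $H=E+\Delta$. By (5),

$$0=\mathbb E_{j,l}S_{jl}\Gamma_{jl}=\langle\phi,S\phi\rangle+\mathbb E_{j,l}S_{jl}H_{jl}.$$

The first term and the diagonal terms on the right are nonnegative. Also $|\Delta_{jl}|\lesssim\alpha^4|\tau_j\tau_l|$. The argument for (9) therefore bounds the Hilbert–Schmidt norm of $E^\circ$ by $O(\alpha^4\sigma^2+\eta)$. The diagonal part of $E$ has operator norm $O(1/K)=O(\eta)$. Thus

$$\|H\|_{\rm op}\lesssim\sigma\chi,\qquad\text{where }\chi=\alpha^4\sigma+\zeta.$$

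The identity $\Gamma\mathbf 1=0$ reads $u+\mathbb Eu=-H\mathbf 1$, so $\|u\|\lesssim\sigma\chi$. The function $\psi=\Gamma\phi/\|\phi\|^2$ lies in $\ker S$ and satisfies

$$\|\psi-\phi\|=\frac{\|\langle u,\phi\rangle\mathbf 1+H\phi\|}{\|\phi\|^2}\lesssim\chi,\qquad |\psi_k|\le\frac{\|\Gamma\|_*}{\|\phi\|}\lesssim1.$$

Take $f=u_k\mathbf 1+\phi_k\psi$. Then $f_k=o(1)$, and

$$\|\Gamma_k^*-f\|\le\|u\|+|\phi_k|\,\|\psi-\phi\|+\|\Delta_k\|\lesssim\alpha^6+\alpha\zeta.$$

In both cases, (8) and (9) give $\|E^\circ\|_*\lesssim\epsilon^6+o(\zeta)$. Both claims follow because $\zeta\le\|E^\circ\|_*+O(K^{-1/2})$. □

To prove Theorem 4, suppose $l\ne k$ and $\|x_k-x_l\|\le1$. Then $x_k\cdot x_l\ge1/2$, so $E_{kl}\ge1/3$ by Lemma 5(a,b). By Lemma 6, the number of such $l$ is at most $C'K\epsilon^{12}+o(1)$. This number is an integer, so it is at most $2C'K\epsilon^{12}$ once the $o(1)$ term is below $1/2$. □

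## 5 AN EXAMPLE WITH MERGED COMMUNITIES

**Theorem 7.** *There are absolute constants $c,\epsilon_0>0$ with the following property. Let $\epsilon\le\epsilon_0$ and $2\le r\le cK\epsilon^{12}$. There are rational proportions $\pi$ of imbalance at most $\epsilon$ for which, at $q=0$, a set $I$ of $r$ blocks is locked. Consequently, for every $d\ge K$, every maximizer of $\mathcal L(\overline M;\cdot)$ is constant on $\bigcup_{k\in I}V_k$. The blocks have four sizes, and those in $I$ are neither the smallest nor the largest.*

Together with Theorem 4, the case $r=2$ shows that the infimum of the imbalances at which two communities can merge is $\Theta(K^{-1/12})$.

**Proof outline.** We use three large groups of blocks. Their mean vectors are almost collinear, and (7) governs the squared height of the triangle they form. The two terms in (7) compete, so changing one size can flatten this triangle.

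A fourth, small group is pushed toward an inner product of order $\epsilon^6$ with the triangle's altitude. As the height falls to order $\epsilon^6$, this uses up the entire unit length of its vectors, and none remains to distinguish them. The small group could resist by holding the triangle open, but that requires a fraction of order $\epsilon^{12}$ of the blocks.

*Proof.* We construct an example of imbalance at most $7\epsilon$, which suffices after rescaling $\epsilon$ and $c$.

**The construction.** Divide the blocks into groups $I_0,\dots,I_3$, with $|I_0|=r$ and $|I_2|=|I_3|=\lfloor K/100\rfloor$. For a parameter $v\in[-2,-1]$, set

$$(v_0,v_1,v_2,v_3)=(\tfrac12,\,0,\,1,\,v),\qquad \pi_k\propto\frac1{1+2\epsilon v_i}\quad(k\in I_i).$$

Suppose, for a contradiction, that $I_0$ is not locked for any $v$.

We may assume $c\le1$, so $K\ge\epsilon^{-12}$. Lemma 6 and (8) give $\zeta\lesssim\epsilon^6$, $\alpha\lesssim\epsilon$ and $\eta\lesssim\epsilon^7$. By symmetry $\tau$ is constant on each group, and we index it and $\phi$ by groups. Lemma 5(a,d) and $\mathbb Es=1$ give

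$$\tau_i=\epsilon(v_i-\bar v+o(1)),\qquad \sigma^2=\epsilon^2(\bar\sigma^2+o(1)),$$

where

$$\bar v=\frac{1+v}{100},\qquad \bar\sigma^2=4\Big(\frac{1+v^2}{100}-\bar v^2\Big)\in[0.08,\,0.2].$$

For a matrix $F$, let $F^{ij}$ be its average over $I_i\times I_j$. The off-diagonal entries of $E$ in this rectangle are all equal. When $j\ge1$ they fill a constant fraction of a row, so each is $O(\zeta)$. Lemma 5(c) then yields

$$E^{ij}=O(\epsilon^6),\qquad S^{ij}=2E^{ij}+o(\epsilon^6)\qquad(j\ge1). \tag{10}$$

Diagonal entries contribute only $O(\eta)$ to these averages. All off-diagonal entries of $S$ are bounded, so our assumption and (6) also give

$$S^{i0}=O(1)\qquad(0\le i\le3). \tag{11}$$

**The height of the triangle.** For $i\in\{0,3\}$, define a linear functional on functions of the group index by

$$\ell_i(f)=f_i-(1-\theta_i)f_1-\theta_if_2,\qquad \theta_i=\frac{\phi_i-\phi_1}{\phi_2-\phi_1}=v_i+o(1).$$

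It annihilates constants and $\phi$. The error formula for linear interpolation gives

$$\ell_i(\tau^2)=\epsilon^2\big(v_i(v_i-1)+o(1)\big),$$

$$\ell_i(\tau^3)=\epsilon^3\big(v_i(v_i-1)(1+v_i-3\bar v)+o(1)\big).$$

Write $F[\ell_i,\ell_3]$ for the result of applying these functionals to the two indices of the group averages of $F$. By (7), $\Delta[\ell_i,\ell_3]=\epsilon^6(\kappa_i+o(1))$, where

$$\kappa_i=v_i(v_i-1)\,v(v-1)\Big(\tfrac23(1+v_i-3\bar v)(1+v-3\bar v)-\bar\sigma^2\Big).$$

Here $1+v-3\bar v=0.97(1+v)\le0$, while $1+v_0-3\bar v>0$. Therefore

$$\kappa_0\ge0.04\ \text{ for all }v,\qquad \kappa_3=-0.32\ \text{ at }v=-1,\qquad \kappa_3>15\ \text{ at }v=-2. \tag{12}$$

Let $y^{(i)}$ be the mean context vector of group $i$. Put $w_2=y^{(2)}-y^{(1)}$, and $w_i=y^{(i)}-y^{(1)}-\theta_iw_2$ for $i\in\{0,3\}$. Then $\|w_0\|\le2$. Since $y^{(i)}\cdot y^{(j)}=\Gamma^{ij}$, Lemma 5(b) and (10) give, for $i\in\{0,3\}$,

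$$\|w_2\|\asymp\epsilon,\qquad w_i\cdot w_2=O(\epsilon^6),\qquad w_i\cdot w_3=\epsilon^6(\kappa_i+o(1))+\tfrac12S[\ell_i,\ell_3].$$

Let $h$ be the distance from $y^{(3)}$ to the line through $y^{(1)}$ and $y^{(2)}$. It is continuous in $v$ by Lemma 1. It equals the length of the component of $w_3$ orthogonal to $w_2$. The components of $w_0$ and $w_3$ along $w_2$ have length $O(\epsilon^5)$, so removing them changes $w_i\cdot w_3$ by $O(\epsilon^{10})$. We obtain

$$h^2=\epsilon^6(\kappa_3+o(1))+\tfrac12S[\ell_3,\ell_3], \tag{13}$$

$$2h\ge\epsilon^6(\kappa_0+o(1))+\tfrac12S[\ell_0,\ell_3]. \tag{14}$$

**The balance equations.** Fix $i$ and put $b_j=\mu(I_j)S^{ij}$. By (5), $\sum_jb_j=0$ and $\sum_jb_jy^{(j)}=0$. Hence

$$b_0w_0+b_3w_3+(b_2+\theta_0b_0+\theta_3b_3)\,w_2=0.$$

By (11), $|b_0|\lesssim r/K$. The component orthogonal to $w_2$ gives $|b_3|h\le2|b_0|$. The component along $w_2$ gives $|b_2|\lesssim|b_0|+|b_3|$, and then the same bound holds for $|b_1|$. Since $h=O(1)$, whenever $h>0$ we have

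$$|S^{ij}|\lesssim\frac{r}{Kh}\le\frac{c\,\epsilon^{12}}{h}\qquad(j\ge1),$$

with an implicit constant independent of $c$.

Choose $c$ so small that $h\ge\epsilon^6/200$ forces the last terms of (13) and (14) to be at most $0.01\epsilon^6$ in absolute value. For small $\epsilon$, we conclude that

$$h\ge\epsilon^6/200\quad\Longrightarrow\quad h\ge\epsilon^6/100\ \text{ and }\ \kappa_3\ge-0.02.$$

Thus $h$ never equals $\epsilon^6/200$, and by (12) it is smaller than this at $v=-1$. At $v=-2$, equation (13) and $S\succeq0$ give $h\ge\epsilon^3$. This contradicts the continuity of $h$.

So $I_0$ is locked for some $v$. It remains locked when the four sizes are perturbed slightly to rational values, and Lemma 3 completes the proof. □

## 6 FROM BLOCK MATRICES TO GRAPHS

In this section $K$, $\pi$, $T$, $L$ and $q/p$ are fixed. Constants may depend on them, but not on $n$, $p$ or $d$.

**Theorem 8.** *Suppose $q/p$ is at most a sufficiently small positive constant depending on $\pi,T,L$. Suppose also that $\xi=\sqrt{\log n/(np)}\to0$. Let $M$ come from a graph drawn from the SBM. With probability tending to one, the following holds for every $d\ge K$ and every feasible $(X,Y)$ within $\delta$ of the maximum of $\mathcal L(M;\cdot)$.*

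1. *If $\pi$ and $I$ are as in Theorem 7, there is a single vector $x^*$ such that*
$$\frac1{|V_k|}\sum_{i\in V_k}\|x_i-x^*\|^2=O(\delta+\xi)\qquad\text{for all }k\in I.$$

2. *If $\pi$ is as in Theorem 4 and $CK\epsilon^{12}<1$, then $\operatorname{Var}_kX=O(\delta+\xi)$ for all $k$. If $\delta$ is small enough, the means $\hat x_k$ have pairwise distances greater than one.*

*Proof.* By the Chernoff bound, with probability tending to one all degrees are within a factor $1+O(\xi)$ of their expectations. By the matrix Bernstein inequality (Tropp, 2012), with probability tending to one $\|A-\mathbb EA\|_{\rm op}=O(\xi np)$. Substituting into the definition of $M$ gives $\|M-\overline M\|_{\rm op}=O(\xi/n)$.

Both matrices have total mass one, so

$$\mathcal L(M;X,Y)-\mathcal L(\overline M;X,Y)=\sum_{i,j}(M-\overline M)_{ij}\Big(x_i\cdot y_j-\log\frac1n\sum_{j'}e^{x_i\cdot y_{j'}}\Big).$$

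In every dimension, this has absolute value at most $2n\|M-\overline M\|_{\rm op}=O(\xi)$. The left side of (3) is therefore $O(\delta+\xi)$.

For small $q/p$ the set $I$ remains locked, and Lemma 3 proves the first part.

In the second part, the variance bound follows from (3). By Theorem 4 and continuity, the optimal block vectors have pairwise distances greater than one for small $q/p$. Replacing each vector by its block mean changes $\mathcal L(\overline M;\cdot)$ by $O(\sqrt{\delta+\xi})$, so the Gram matrix of the means nearly maximizes (1). By compactness and uniqueness, it approaches the optimal Gram matrix as $\delta+\xi\to0$. □

**Theorem 9.** *Let $\pi$ and $I$ be as in Theorem 7. There are arbitrarily large connected graphs consisting of $K$ cliques with proportions $\pi$, in which each vertex has $O(1)$ neighbors outside its clique, with the following property. For every $d\ge K$, every maximizer of $\mathcal L(M;\cdot)$ is exactly constant on the union of the cliques in $I$.*

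*Proof.* Choose positive integers $n_k\propto\pi_k$, and make $V_k$ a clique on a copy of $[n_k]\times[N]$. Join vertices of different cliques when their second coordinates agree.

Both $A$ and $D$ preserve the space of block-constant vectors and its orthogonal complement. Hence $M=M_0+M_1$, where $M_0$ is constant on blocks and $M_1$ is the part acting on the complement. On the complement $A$ has norm $O(1)$, so $\|M_1\|_{\rm op}=O(N^{-2})$.

The block masses of $M_0$ are invariant under permutations of $I$, and they converge to those for $q=0$ as $N\to\infty$. Thus $I$ is locked for $M_0$ when $N$ is large, and the multipliers $\nu_k,\mu_k$ stay bounded away from zero. Since $M_1$ is symmetric and annihilates block-constant vectors,

$$|\mathcal L(M;X,Y)-\mathcal L(M_0;X,Y)|=\Big|\sum_{i,j}(M_1)_{ij}\,x_i\cdot y_j\Big|\lesssim\frac1N\sum_k(\operatorname{Var}_kX+\operatorname{Var}_kY).$$

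The two objectives therefore agree on block-constant solutions. For large $N$, inequality (3) for $M_0$ also holds for $M$ with its variance terms halved. Every maximizer makes its right side vanish. □

### 6.1 Discussion

Theorem 7 is a worst-case statement. One of its four sizes is tuned, and we have not optimized the constants, so it does not predict merging for typical sizes or moderate $K$.

Theorem 8 rules out separated cluster centers in the sampled example. It does not exclude information in the vanishing fluctuations around the common center. Theorem 9 has no such fluctuations, so no procedure using only the vectors can distinguish its merged cliques.

The radius of the ball enters the coefficient of $\sigma^2$ in (7), whose sign is essential to the example. We claim the results only for the unit ball and the softmax objective.

## 7 CONCLUSION

For perfectly separated blocks and $d\ge K$, optimal unit-ball DeepWalk embeddings tolerate a size imbalance of order $K^{-1/12}$, and in the worst case no more. Above this scale, a small imbalance $\epsilon$ can place a fraction $\Theta(\epsilon^{12})$ of the communities at one point. Any extension of the two-block guarantee that covers all well-separated models must therefore let its balance condition depend on $K$. The corresponding thresholds for other radii, for $q/p$ independent of $K$, and for negative sampling are not addressed here.

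## A DETAILED PROOFS FROM SECTION 3

### A.1 Proof of Lemma 1

The function (1) is concave in the $2K\times2K$ Gram matrix of all the vectors. Maximize it over positive semidefinite matrices with diagonal entries at most one. Projecting the $x_k$ onto the span of the $y_l$ preserves $z$, so this maximum is attained in dimension $K$.

Slater's condition holds. The optimality conditions give $\nu,\mu\ge0$ such that $\Lambda\succeq0$ and $\Lambda$ annihilates the Gram matrix. This proves the first two identities in (2), and the third follows from $G\mathbf 1=0$. A principal minor of $\Lambda$ gives $\nu_k\mu_k\ge G_{kk}^2>0$. By complementary slackness, all vectors have length one.

The objective is strictly concave in $z$, modulo adding constants to rows. Hence all maximizers have the same $P$ and $G$. By convex duality, multipliers for one maximizer are valid for all of them, and (2) determines these multipliers uniquely. The identity $\sum_l\mu_lz_{kl}=0$ fixes the row constants, so $z$ is unique. Finally, (2) expresses $x_k\cdot x_l$ and $y_k\cdot y_l$ in terms of $z$, $G$ and the multipliers.

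Continuity follows from uniqueness, compactness and (2). □

### A.2 Proof of Lemma 3

At a maximizer of (1), the derivative of $\mathcal L(\overline M;\cdot)$ in $x_i\cdot y_j$, for $i\in V_k$ and $j\in V_l$, is $G_{kl}/(|V_k||V_l|)$. Concavity gives

$$\mathrm{OPT}-\mathcal L(\overline M;X,Y)\ge\sum_{k,l}G_{kl}(z_{kl}-\hat x_k\cdot\hat y_l).$$

By (2), $\sum_{k,l}G_{kl}z_{kl}=\sum_k\nu_k=\sum_k\mu_k$. Using $1\ge\|\hat x_k\|^2+\operatorname{Var}_kX$, and the same inequality for $Y$, we obtain (3).

Since $\Lambda\succeq0$ and $\mathcal W_I$ is invariant, locking implies that $\Lambda$ dominates a positive multiple of the projection onto $\mathcal W_I$. This proves the last claim. □

## B DETAILS OF SECTION 4

### B.1 Proof of Lemma 5(a)

For the moment, normalize $\sum_km_k=1$. Then $m_k$ and $\pi_k$ both equal $(1+O(\epsilon))/K$. Write $\operatorname{avg}$ for an unweighted average, and put $x^\circ=\operatorname{avg}_kx_k$ and $y^\circ=\operatorname{avg}_ky_k$.

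Orthonormal vectors $x_k=y_k$ achieve $\mathcal F=1-o(1)$. For numbers in $[-1,1]$, we have $\log\operatorname{avg}e^z\ge\operatorname{avg}z+c_0\operatorname{var}z$ with an absolute $c_0>0$. At a maximizer, therefore,

$$1-o(1)\le\operatorname{avg}_k(x_k-x^\circ)\cdot(y_k-y^\circ)-c_0\operatorname{avg}_k\operatorname{var}_lz_{kl}.$$

The first term on the right is at most $1-(\|x^\circ\|^2+\|y^\circ\|^2)/2$. It follows that $\|x^\circ\|$, $\|y^\circ\|$, $\operatorname{avg}_{k,l}z_{kl}^2$ and $\operatorname{avg}_k\|x_k-y_k\|^2$ are all $o(1)$.

Consequently, the mean squares of $x_k\cdot x_l$ and $y_k\cdot y_l$ are $o(1)$. These are the squared Frobenius norms of $\operatorname{avg}_kx_kx_k^\top$ and $\operatorname{avg}_ky_ky_k^\top$. Hence

$$\sup_{\|w\|=1}\operatorname{avg}_l\big[(w\cdot x_l)^2+(w\cdot y_l)^2\big]=o(1). \tag{15}$$

Since $P_{kl}=O(1/K)$, equations (2) and (15) give

$$\nu_kx_k=m_k(y_k+o(1)),\qquad \mu_ky_k=m_k(x_k+o(1)),$$

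with errors measured in Euclidean norm. Thus $\nu_k$ and $\mu_k$ equal $(1+o(1))/K$. Normalizing $\sum_k\mu_k=1$ rescales them by $1+o(1)$, and (a) follows. □

### B.2 The Fixed Point Equations

Define

$$t_k=s_k-1,\qquad \rho_k=\nu_k/m_k,\qquad Z_k=\mathbb E_ls_le^{z_{kl}},$$

$$Q_{kl}=P_{kl}/\mu_l,\qquad \bar y_k=\mathbb E_jQ_{kj}y_j,\qquad \beta_{kl}=\bar y_k\cdot y_l.$$

By (2), $\rho_kx_k=y_k-\bar y_k$ and $\mathbb Ey=0$. Therefore

$$z_{kl}=\frac{\Gamma_{kl}-\beta_{kl}}{\rho_k},\qquad Q_{kl}=\frac{s_le^{z_{kl}}}{Z_k}, \tag{16}$$

and

$$\begin{aligned}
\beta_{kl}&=\mathbb E_j(Q_{kj}-1)\Gamma_{jl},\\
\rho_k&=\Big[1-2\,\mathbb E_j(Q_{kj}-1)\Gamma_{jk}+\mathbb E_{i,j}(Q_{ki}-1)(Q_{kj}-1)\Gamma_{ij}\Big]^{1/2},\\
Z_k&=1+\mathbb E_j\big[t_jz_{kj}+s_j(e^{z_{kj}}-1-z_{kj})\big].
\end{aligned} \tag{17}$$

Put $\omega=(\beta,\rho-1,Z-1)$. By Appendix B.1, $\|\omega\|_\infty=o(1)$.

Now hold $\mu$ and $s$ fixed, and regard $\omega$ and a symmetric $\Gamma$ as variables, with $z$ and $Q$ defined by (16). Write (17) as $\omega=\Psi(\Gamma,\omega)$. Define also

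$$J_{kl}=\mathbb E_i\big[Z_i^{-2}e^{z_{ik}+z_{il}}-\Gamma_{ik}-\Gamma_{il}\big],\qquad \Omega_{kl}=e^{-\Gamma_{kl}}(Q_{kl}+Q_{lk}),$$

$$\Phi_{kl}(\Gamma,\omega)=\log(1+s_ks_lJ_{kl})-\log\Omega_{kl}.$$

At the true optimum $\mathbb E_i\Gamma_{ik}=0$, and so

$$Q_{kl}+Q_{lk}-\mathbb E_iQ_{ik}Q_{il}-1=\Omega_{kl}\big(e^{\Gamma_{kl}}-e^{\Phi_{kl}}\big),\qquad \Omega_{kl}=2+o(1). \tag{18}$$

We also use these maps in a second setting. There the free indices $k,l$ are replaced by complex numbers $a,b$ of modulus less than $1/10$, with $s_a=(1+a)/(1-a)$. An averaged index $j$ is evaluated at $\tau_j$, and $\|\Gamma\|_*=\sup_a(\mathbb E_j|\Gamma(a,\tau_j)|^2)^{1/2}$. Restricting to $a=\tau_k$ and $b=\tau_l$ recovers the first setting. Put

$$\Gamma^0(a,b)=\log\frac{1+s_as_b}{s_a+s_b}=\log\frac{1+ab}{1-ab}.$$

**Lemma 10.** *In either setting, suppose $\|\Gamma\|_\infty\le1$ and $\sigma,\|\Gamma\|_*,\|\omega\|_\infty\le\lambda$, where $\lambda$ is sufficiently small. Then*

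$$\|\Psi\|_\infty\lesssim\lambda^2,\qquad \|\Phi-\Gamma^0\|_\infty\lesssim\lambda^2+\|\omega\|_\infty.$$

*For a second such input $(\Gamma',\omega')$,*

$$\|\Psi-\Psi'\|_\infty\lesssim\lambda\big(\|\Gamma-\Gamma'\|_*+\|\omega-\omega'\|_\infty\big),$$

$$|\Phi_{kl}-\Phi'_{kl}|\lesssim\lambda\|\Gamma-\Gamma'\|_*+\lambda|\Gamma_{kl}-\Gamma'_{kl}|+\|\omega-\omega'\|_\infty.$$

*Proof.* The quantity

$$z_{kl}-\Gamma_{kl}=\Gamma_{kl}(\rho_k^{-1}-1)-\beta_{kl}/\rho_k$$

is $O(\|\omega\|_\infty)$. Between the two inputs it changes by $O(\lambda|\Gamma_{kl}-\Gamma'_{kl}|+\|\omega-\omega'\|_\infty)$. The same two bounds hold for $\Omega_{kl}-s_k-s_l$.

As functions of $j$, each of $t_j$, $\Gamma_{kj}$, $z_{kj}$ and $Q_{kj}-1$ therefore has norm $O(\lambda)$. Each changes in norm by $O(\|\Gamma-\Gamma'\|_*+\|\omega-\omega'\|_\infty)$. Every average in (17) is at least quadratic in these functions, so Cauchy–Schwarz gives both bounds on $\Psi$.

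Finally, write $J_{kl}-1$ as

$$\mathbb E_i\big[e^{\Gamma_{ik}+\Gamma_{il}}-1-\Gamma_{ik}-\Gamma_{il}\big]+\mathbb E_i\big[Z_i^{-2}e^{z_{ik}+z_{il}}-e^{\Gamma_{ik}+\Gamma_{il}}\big].$$

These terms are $O(\lambda^2)$ and $O(\|\omega\|_\infty)$, respectively. Each changes by $O(\lambda\|\Gamma-\Gamma'\|_*+\|\omega-\omega'\|_\infty)$. Both logarithms in $\Phi$ have arguments within distance one of $2$, so the bounds on $\Phi$ follow. □

### B.3 Proof of Lemma 5(b)

Work in the second setting, with bounded holomorphic functions that are real at real arguments. Use the norm $\|\Gamma\|_\infty+C_1\|\omega\|_\infty$, where $C_1$ is a large absolute constant.

We have $\|\Gamma^0\|_*\lesssim\sigma$. Thus Lemma 10 applies with $\lambda=O(\sigma)$ on the closed ball of radius $\sigma$ about $(\Gamma^0,0)$. It shows that $(\Phi,\Psi)$ is a contraction of this ball. Let $(\Gamma^*,\omega^*)$ be the fixed point. By Lemma 10 again, both $\omega^*$ and $\Gamma^*-\Gamma^0$ are $O(\sigma^2)$.

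We now compute the correction of order $\sigma^2$. All quantities in this subsection refer to the fixed point. Up to errors $O(t_j^2+\sigma^2)$, which have norm $O(\alpha\sigma)$,

$$\Gamma^*(a,\tau_j)=z(a,\tau_j)=at_j,\qquad Q(a,\tau_j)-1=(1+a)t_j.$$

Substituting in (17) gives, up to $O(\alpha\sigma^2)$,

$$\beta(a,b)=\sigma^2(1+a)b,\qquad \rho(a)=1-\sigma^2a(1+a),\qquad Z(a)=1+\sigma^2\big(a+\tfrac12a^2\big).$$

To the same accuracy, $Z(\tau_i)=1$ and $z(\tau_i,a)-\Gamma^*(\tau_i,a)=-\sigma^2a$. Hence, again up to $O(\alpha\sigma^2)$,

$$J(a,b)=1+\sigma^2\big(\tfrac12(a+b)^2-a-b\big),$$

$$z(a,b)-\Gamma^*(a,b)-\log Z(a)=\sigma^2R(a,b),$$

where

$$R(a,b)=a(1+a)\Gamma^0(a,b)-a-b-ab-\tfrac12a^2.$$

Next use the identities

$$\frac{s_as_b}{1+s_as_b}=\frac12+\frac{a+b}{2(1+ab)},\qquad \frac{s_b}{s_a+s_b}=\frac12-\frac{a-b}{2(1-ab)}.$$

The equation $\Gamma^*=\Phi$ becomes $\Gamma^*=\Gamma^0+\sigma^2F+O(\alpha\sigma^2)$, uniformly on the bidisc, where

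$$\begin{aligned}
F(a,b)={}&\Big(\frac12+\frac{a+b}{2(1+ab)}\Big)\Big(\frac{(a+b)^2}2-a-b\Big)\\
&-\frac{R(a,b)+R(b,a)}2+\frac{(a-b)\big(R(a,b)-R(b,a)\big)}{2(1-ab)}.
\end{aligned}$$

The parts of total degree four in these three terms are

$$\tfrac12ab(a+b)^2,\qquad -ab(a^2+b^2),\qquad ab(a-b)^2.$$

The coefficient of $a^2b^2$ in $F$ is therefore $1+0-2=-1$.

Set $u(a)=\Gamma^*(a,0)-\Gamma^*(0,0)/2$, which is $O(\sigma^2)$. Then $\Gamma^*(a,b)=u(a)+u(b)+ab\,\Theta(a,b)$ for a symmetric holomorphic function

$$\Theta(a,b)=\frac{\Gamma^0(a,b)}{ab}+\sigma^2\Theta_1(a,b).$$

The first term is $2+\frac23a^2b^2+O(|ab|^4)$. By Cauchy's estimates, $\Theta_1$ and its derivatives of order at most three are uniformly bounded near the origin, and $\partial_a\partial_b\Theta_1(0,0)=-1+O(\alpha)$. Define

$$\phi(a)=\frac{a\,\Theta(a,0)}{\sqrt{\Theta(0,0)}},\qquad \Delta(a,b)=ab\Big(\Theta(a,b)-\frac{\Theta(a,0)\Theta(0,b)}{\Theta(0,0)}\Big).$$

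Then $\phi(a)=\sqrt2\,a(1+O(\sigma^2))$. For $|a|,|b|\le\alpha$, the expression in parentheses equals

$$\Theta(a,b)-\Theta(a,0)-\Theta(0,b)+\Theta(0,0)+O(\sigma^4|ab|)=ab\big(\tfrac23ab-\sigma^2+O(\alpha^3)\big).$$

Evaluating at $a=\tau_k$ and $b=\tau_l$ gives the required decomposition. □

### B.4 Proof of Lemma 5(c,d)

Return to the true optimum, and compare it with the restriction of $(\Gamma^*,\omega^*)$ to the points $\tau_k$. By (a) and the decomposition just proved, $K^{-1/2}\lesssim\zeta=o(1)$ and $\|\Gamma\|_*\lesssim\sigma+\zeta$.

Lemma 10 gives $\|\omega\|_\infty\lesssim(\sigma+\zeta+\|\omega\|_\infty)^2$. Since $\|\omega\|_\infty=o(1)$, this implies $\|\omega\|_\infty\lesssim(\sigma+\zeta)^2$. We may thus apply Lemma 10 to both pairs with $\lambda=O(\sigma+\zeta)$. Both satisfy $\omega=\Psi(\Gamma,\omega)$, so

$$\|\omega-\omega^*\|_\infty\lesssim\eta,\qquad \Phi_{kl}(\Gamma,\omega)=\Gamma^*_{kl}+O(\eta+\lambda|E_{kl}|). \tag{19}$$

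Put $g_k=m_k^2/(\nu_k\mu_k)$. Expanding (4) with $G=\operatorname{diag}(m)(\mathrm{Id}-P)$ gives

$$S_{kl}=\frac{1-g_k}{\mu_k}\mathbb 1_{k=l}+g_kQ_{kl}+g_lQ_{lk}-\mathbb E_i\,g_iQ_{ik}Q_{il}-1.$$

By (18) and (19), this equals

$$\frac{1-g_k}{\mu_k}\mathbb 1_{k=l}+(2+o(1))\big(e^{\Gamma_{kl}}-e^{\Gamma^*_{kl}}\big)+O\big(\eta+\|g-1\|_\infty\big). \tag{20}$$

Substitute (20) into $\mathbb E_lS_{kl}\Gamma_{kl}=0$. Cauchy–Schwarz gives

$$|1-g_k|\lesssim\lambda\big(\zeta+\|g-1\|_\infty\big),$$

and hence $\|g-1\|_\infty\lesssim\eta$. Since $1/K\lesssim\eta$, equation (20) proves (c).

Finally, $s_k\pi_k=\rho_kg_k\,\pi_k^2/m_k$. The ratio $\pi_k^2/m_k$ is independent of $k$, and $\rho_kg_k=1+O(\sigma^2+\zeta^2)$. This proves (d). □
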